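# Extremum Seeking Converges Exponentially without Convexity for Almost Every Dither Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** McNamee, Krstić, and Nili Ahmadabadi found that a dither can repair a vanishing Hessian: on a scalar, strictly convex map, perturbation-based extremum seeking is exponentially stable on average even when its model-based counterpart is not. We show that this phenomenon needs neither convexity nor a single input. Fix any coercive map on $\mathbb R^n$ of at most exponential growth, and let the dither have a Gaussian distribution. For almost every dither covariance, the averaged Hessian is invertible at every equilibrium of the average system. Only the designer's parameter is generic, while the map is arbitrary.

We also determine how much curvature the dither creates. On a polynomial map of degree $d$, a dither of size $a$ and random shape gives, with high probability, curvature of order at least $a^{d-2}$ at every local minimizer of the smoothed map in a given ball. This exponent is sharp and independent of the dimension. For continuously differentiable maps, the stability results carry over to bounded periodic dithers. The gradient algorithm converges exponentially to periodic solutions, semiglobally, and the Newton algorithm has user-assigned local rates, with no hypothesis on the Hessian of the map.

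## I. Introduction

Extremum seeking control (ESC) minimizes an unknown map $J$ by perturbing its input and demodulating its output. The classical exponential stability results for gradient-based ESC (GESC) [2] and Newton-based ESC (NESC) [3] assume an invertible Hessian at the optimum. A designer cannot check this for an unknown map. Without it, the general theory gives practical asymptotic stability but no exponential rate [4], [5].

McNamee, Krstić, and Nili Ahmadabadi [1] showed that the assumption can be dropped for scalar, strictly convex maps, because the dither makes the averaged curvature positive. Their proof uses the sign of $J''$, so it gives no information when curvatures of opposite signs can cancel. With two inputs, one sinusoid per channel can even produce an unstable average equilibrium on a strictly convex map [5].

Other work on flat minima redesigns the algorithm. Reference [6] matches the decay of the dither amplitude to the flatness of the map. Reference [7] obtains exponential convergence from high-order Lie brackets when $J-J^*$ behaves like a known power of the distance to the minimizer, and the discrete-time method of [8] estimates that power online. Williams [9] constructs signals whose average system is exactly the gradient flow of a smoothed map, and takes the stability of that flow as a hypothesis. None of these results decides whether the dither itself removes degeneracy on a general map.

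This is a question about the critical points of a smoothed function. In one variable, the Sturm theory of the heat equation shows that multiple zeros occur only at exceptional times [10]. In several variables, Damon [11] classifies the singularities of Gaussian blurring for generic functions. It is also classical that a generic linear term makes a smooth function Morse. Both of these multivariable results change the map. For a fixed map, isotropic smoothing can leave a minimum degenerate at every amplitude, as Section V shows.

*Main Contribution:* We prove that for every fixed coercive map of at most exponential growth, in any dimension, Gaussian dither of almost every covariance removes all degeneracy from the average system. For polynomial maps we prove a sharp lower bound on the resulting curvature, with a failure probability that is uniform over the map. We then derive exponential convergence of the GESC and assignable rates for the NESC under bounded periodic dithers.

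## II. Perturbations Smooth the Map in Gradient ESC

Let $\mathbb S$ denote the symmetric $n\times n$ matrices and $\mathbb S_+$ the positive definite ones, and write $A:B=\operatorname{tr}(AB)$. The operator $\nabla$ acts on the spatial variable, $\partial_v=v\cdot\nabla$, and $\langle\cdot\rangle$ is the mean over a period.

The GESC is
$$\dot{\hat\theta}=-kM(t)y,\qquad y=J(\hat\theta+S(t)),\tag{1}$$
with gain $k>0$ and signals
$$S(t)=\Sigma^{1/2}s(\omega t),\qquad M(t)=\Sigma^{-1}S(t).$$
Here $s$ is a $2\pi$-periodic waveform and $\Sigma\in\mathbb S_+$ is the dither covariance. The scalar loop of [1] is the case $s=\sqrt2\sin$, $\Sigma=a^2/2$.

We use waveforms whose values are distributed approximately as a standard Gaussian. An example with $m$ tones per channel is
$$s_{m,i}(\tau)=\sqrt{2/m}\,\sum_{j=1}^m\sin\!\big(3^{(i-1)m+j}\tau\big),\qquad i=1,\dots,n.\tag{2}$$

Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and define the smoothed map
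$$F(\theta,\Sigma)=\int J(x)\,\varphi_\Sigma(x-\theta)\,dx .$$
Differentiating the kernel shows that the Gaussian average of $My$ is $\bar G=\nabla F$, as is well known in derivative-free optimization [12]. The *average system* of (1) is therefore
$$\dot{\bar\theta}=-k\,\nabla F(\bar\theta,\Sigma).\tag{3}$$

## III. Newton ESC and Its Average

The multivariable NESC of [3], with the Hessian demodulator $N=MM^{\top}-\Sigma^{-1}$ suited to these dithers, is
$$\dot{\hat\theta}=-k\hat\Gamma My,\qquad \dot{\hat\Gamma}=\omega_l\big(\hat\Gamma-\hat\Gamma\,Ny\,\hat\Gamma\big),\tag{4}$$
where $\omega_l>0$ and $\hat\Gamma\in\mathbb S_+$. The Gaussian average of $Ny$ is $\bar H=\nabla^2F$, so the average system is
$$\dot{\bar\theta}=-k\bar\Gamma\,\bar G(\bar\theta),\qquad \dot{\bar\Gamma}=\omega_l\big(\bar\Gamma-\bar\Gamma\bar H(\bar\theta)\bar\Gamma\big).\tag{5}$$

Suppose $\bar G(p)=0$ and $\bar H(p)\succ0$. Then $(p,\bar H(p)^{-1})$ is an equilibrium of (5). Its Jacobian is block triangular, with diagonal blocks $-kI$ and $-\omega_lI$. Thus both algorithms hinge on whether $\bar H$ is invertible at the zeros of $\bar G$.

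## IV. Problem Formulation and Assumptions

The average systems require only the first of the following assumptions. The other two are used for the periodic systems (1) and (4).

**Assumption 1.** The map $J:\mathbb R^n\to\mathbb R$ is measurable, $|J(\theta)|\le ce^{c|\theta|}$ for some $c$, and $J$ is coercive: $J(\theta)\to\infty$ as $|\theta|\to\infty$.

**Assumption 2.** The map $J$ is $C^1$, and $|\nabla J(\theta)|\le ce^{c|\theta|}$ for some $c$.

**Assumption 3.** The waveform is a member $s_m$ of a sequence of bounded, piecewise continuous, $2\pi$-periodic functions with $\langle e^{\xi\cdot s_m}\rangle\to e^{|\xi|^2/2}$ for every $\xi\in\mathbb R^n$.

Appendix A verifies Assumption 3 for (2) and gives the stability definitions.

**Theorem 1 (Almost every covariance removes degeneracy).** *Under Assumption 1 there is a Lebesgue null set $\mathcal N\subset\mathbb S_+$ such that, for all $\Sigma\notin\mathcal N$ and all $\theta\in\mathbb R^n$,*
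$$\bar G(\theta)=0\quad\Longrightarrow\quad\det\bar H(\theta)\ne0 .$$
*For these $\Sigma$, every solution of (3) converges exponentially to an equilibrium, and almost every solution converges to a local minimizer of $F$. At every local minimizer $p$, the linearization of (5) at $(p,\bar H(p)^{-1})$ has only the eigenvalues $-k$ and $-\omega_l$.*

The second theorem measures the curvature. For a coercive polynomial $J$ of degree $d$, the function $F$ is a polynomial in $(\theta,\Sigma)$. For $R\in(0,\infty]$ put
$$\kappa_R=\inf\Big\{\max_{2\le j\le d}\tfrac1{j!}\big|\partial_v^jF(\theta,\Sigma)\big|\ :\ |\theta|\le R,\ |v|=1,\ 0\preceq\Sigma\preceq I\Big\}.$$
Each $F(\cdot,\Sigma)$ is coercive, so it is not affine on any line. By compactness, $\kappa_R>0$ for finite $R$. Also $\kappa_\infty\ge\min_{|v|=1}J_d(v)$, where $J_d$ is the leading form of $J$, whatever the lower-order terms are.

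**Theorem 2 (Size of the created curvature).** *Let $\Sigma_0$ be uniformly distributed on $\mathcal Q=\{0\prec\Sigma_0\prec I\}$, and let $\Sigma=a^2\Sigma_0$. There is a constant $C$, depending only on $n$ and $d$, with the following property. For every coercive polynomial $J$ of degree $d$, every $R$, and all $a,\epsilon\in(0,1]$, with probability at least $1-C\epsilon^2$, every local minimizer $p$ of $F(\cdot,\Sigma)$ with $|p|\le R$ satisfies*
$$\bar H(p)\succeq\kappa_R\,(\epsilon a)^{d-2}I.\tag{6}$$
*Moreover, for finite $R$ and almost every $\Sigma_0$, there is $c>0$ such that $\bar H(p)\succeq c\,a^{d-2}I$ at all these minimizers for all sufficiently small $a$.*

The third theorem concerns the algorithms as implemented.

**Theorem 3 (Exponential convergence of the GESC and NESC).** *Let Assumptions 1–3 hold. Let $\Sigma\notin\mathcal N$, let $\mathcal V\subset\mathbb R^n$ be compact, and let $\varepsilon\in(0,1)$. There are critical points $p_1,\dots,p_q$ of $F$ such that the following hold for $m$ and $\omega$ large.*

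1. *The GESC (1) has a periodic solution $\pi_j$ within $\varepsilon$ of each $p_j$. Every solution starting in $\mathcal V$ converges exponentially to one of them. For almost every initial state, the corresponding $p_j$ is a local minimizer of $F$. Such a $\pi_j$ is exponentially stable with rate $(1-\varepsilon)k\lambda_{\min}(\bar H(p_j))$.*
2. *For each local minimizer $p_j$, the NESC (4) has a periodic solution within $\varepsilon$ of $(p_j,\bar H(p_j)^{-1})$. It is exponentially stable with rate $(1-\varepsilon)\min(k,\omega_l)$.*
3. *If $J$ is also convex, then $\mathcal N$ may be taken empty and $F$ has a single critical point. The periodic solution in 2) then attracts any prescribed compact subset of $\mathbb R^n\times\mathbb S_+$, for $m$ and $\omega$ large.*

As $\Sigma\to0$, the points $p_j$ constructed in the proof stay in a bounded set, and $\nabla F\to\nabla J$ uniformly there. Hence, if the minimizer $\theta^*$ is the only critical point of $J$, all the $p_j$ tend to $\theta^*$.

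## V. Motivating Examples

*Amplitude alone is not enough.* The map
$$J(\theta)=(\theta_1^2-3\theta_2^2)^2+\theta_2^4$$
is coercive and has the origin as its only critical point. For $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$,
$$F=J+6(\sigma_1-\sigma_2)\theta_1^2+(60\sigma_2-6\sigma_1)\theta_2^2+\text{const}.$$
If $\sigma_1=\sigma_2$, then (3) reduces on the axis $\theta_2=0$ to $\dot{\bar\theta}_1=-4k\bar\theta_1^3$. Convergence is not exponential, and $\bar H(0)$ is singular, at every amplitude. If $\sigma_2<\sigma_1<10\sigma_2$, the origin is the only equilibrium and is exponentially stable.

This example also shows why the usual parametric transversality theorem does not give Theorem 1. At $\theta=0$ and $\sigma_1=\sigma_2$, the derivative of $\bar G$ with respect to $(\theta,\Sigma)$ is not surjective.

*Very flat valleys cost nothing in the exponent.* The quartic
$$J(\theta)=\theta_n^4+\sum_{i=1}^{n-1}(\theta_{i+1}-\theta_i^2)^2$$
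equals $t^{2^{n+1}}$ along the curve $\theta_i=t^{2^{i-1}}$. Its order of flatness is therefore exponential in $n$. Its leading form is at least $|\theta|^4/n$, so (6) still gives $\bar H(p)\succeq(\epsilon^2a^2/n)I$.

*Theorem 2 is sharp.* For $J=|\theta|^d$, scaling shows that $\bar H(0)$ is proportional to $a^{d-2}$. For the probability bound, take $n=a=1$ and $J=e^{-\partial^2/4}\theta^d$. At $\Sigma=\frac12+\sigma$ with $\sigma>0$, the origin is a minimizer with $\bar H(0)=c_d\,\sigma^{(d-2)/2}$. Thus (6) fails with probability at least a constant times $\epsilon^2$, for every even $d\ge4$.

## VI. Main Results

### A. Averaged Derivative Estimates

Write $D_B$ for the derivative with respect to $\Sigma$ in the direction $B\in\mathbb S$. Under Assumption 1, dominated convergence shows that $F$ is $C^\infty$ on $\mathbb R^n\times\mathbb S_+$ and extends to an entire function of $\theta$. The function $F$ inherits from the Gaussian kernel the heat equations
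$$D_BF=\tfrac12\,B:\nabla^2F,\qquad B\in\mathbb S.\tag{7}$$
Since $J$ is bounded below, Fatou's lemma shows that $F(\cdot,\Sigma)$ is coercive.

The key fact is that, for almost every covariance, a direction that is degenerate to first order is degenerate to all orders.

**Proposition 4.** *Let $F\in C^\infty(\mathbb R^n\times\mathbb S_+)$ satisfy (7). There is a null set $\mathcal N$ such that, for $\Sigma\notin\mathcal N$, the conditions $\nabla F(\theta,\Sigma)=0$ and $\nabla^2F(\theta,\Sigma)v=0$ imply*
$$\partial_v^j\nabla F(\theta,\Sigma)=0\qquad\text{for all }j\ge0 .$$

*Proof.* For each integer $\nu\ge2$, define
$$\psi_\nu(\Sigma,\theta,v)=\partial_v^{\nu-1}F(\theta,\Sigma)$$
on $\mathbb S_+\times\mathbb R^n\times\mathbb R^n$. Let $Z_\nu$ be the set where $\psi_\nu=0$ and $D_B\psi_\nu\neq0$ for some $B$. This set is a smooth hypersurface. By Sard's theorem, the critical values of the projection $Z_\nu\to\mathbb S_+$ form a null set $\mathcal N_\nu$. Put $\mathcal N=\bigcup_\nu\mathcal N_\nu$.

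Suppose that the conclusion fails at $(\Sigma,\theta,v)$. Let $\nu$ be the least integer with $w:=\partial_v^\nu\nabla F(\theta,\Sigma)\ne0$. Then $\nu\ge2$, and at this point
$$\psi_\nu=v\cdot\partial_v^{\nu-2}\nabla F=0,\qquad \nabla_\theta\psi_\nu=\partial_v^{\nu-1}\nabla F=0,\qquad \nabla_v\psi_\nu=(\nu-1)\,\partial_v^{\nu-2}\nabla F=0 .$$
On the other hand, (7) with $B=vw^{\top}+wv^{\top}$ gives
$$D_B\psi_\nu=\partial_w\partial_v^{\nu}F=|w|^2\ne0 .$$
So the point lies on $Z_\nu$. Because $\nabla_\theta\psi_\nu$ and $\nabla_v\psi_\nu$ vanish, the tangent space of $Z_\nu$ there projects onto the proper subspace $\{B:D_B\psi_\nu=0\}$ of $\mathbb S$. The point is therefore critical for the projection, and $\Sigma\in\mathcal N_\nu$. ∎

*Proof of Theorem 1.* Let $\Sigma\notin\mathcal N$, and suppose that $\bar G(\theta)=0$ and $\bar H(\theta)v=0$ with $v\ne0$. By Proposition 4, the analytic function $t\mapsto\nabla F(\theta+tv,\Sigma)$ vanishes identically. Then $F$ is constant on a line, which contradicts coercivity.

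Hence (3) is the gradient flow of a coercive Morse function. Each solution stays in a compact sublevel set, which contains finitely many equilibria, and converges to one of them. These equilibria are hyperbolic. By the stable manifold theorem [13], convergence is exponential, and the equilibria that are not local minimizers attract only a null set. The claim about (5) was shown in Section III. ∎

The same proof applies to $\mu*\varphi_\Sigma$ for any probability measure $\mu$. This density is positive and tends to zero at infinity, so it is not constant on a line. Thus *every Gaussian mixture or kernel density estimate is a Morse function for almost every common covariance*, with its centers and weights held fixed.

### B. Size of the Averaged Hessian

Let $J$ be a polynomial of degree at most $d$, where $d\geq3$. Let $p$ be a critical point of $F$ with $H=\bar H(p)\succ0$, and put $\lambda=\lambda_{\min}(H)$. We compare the higher derivatives with $H$ through a version of Smale's invariant [14],
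$$\gamma=\max_{3\le j\le d}\ \max_{v^{\top}Hv=1}\Big|\tfrac1{j!}\,\partial_v^jF(p,\Sigma)\Big|^{1/(j-2)} .$$
We will show that if $\gamma$ were too large, a rescaled copy of $F$ would nearly solve an equation that has no solution.

Let $\mathcal W$ be the compact set of polynomials
$$W(z)=\tfrac12|z|^2+\sum_{j=3}^dW_j(z),\qquad \max_j\max_{|z|=1}|W_j(z)|=1,$$
with $W_j$ homogeneous of degree $j$. For $W\in\mathcal W$ and $e\in\mathbb R^n$, let $T[e]$ be the symmetric matrix $\partial_e\nabla^2W(0)$. Polynomials are measured by any fixed norm on their coefficients.

**Proposition 5.** *There is $\eta=\eta(n,d)>0$ such that*
$$\big\|\nabla^2W-I-T[\nabla W]\big\|\ge\eta\qquad\text{for all }W\in\mathcal W .$$

*Proof.* By compactness it suffices to rule out the identity $\nabla^2W=I+T[\nabla W]$. Assume it, fix $e$, and put $g(t)=\nabla W(te)$. Third derivatives are symmetric, so
$$g'=e+T[g]e=e+T[e]g,\qquad g(0)=0 .$$
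Hence $g^{(j+1)}(0)=T[e]^je$. Since $g$ is a polynomial, $T[e]^je=0$ for large $j$. Since $T[e]$ is symmetric, this forces $T[e]e=0$. This holds for every $e$, so $T=0$ by polarization. Then $\nabla^2W=I$, contradicting $W\in\mathcal W$. ∎

**Proposition 6.** *There is $C=C(n,d)$ such that the following holds for every polynomial $J$ of degree at most $d$ and all $a,\epsilon>0$. With probability at least $1-C\epsilon^2$, every critical point of $F(\cdot,a^2\Sigma_0)$ with $H\succ0$ satisfies*
$$\gamma^2\lambda\le(\epsilon a)^{-2}.$$

*Proof.* Replacing $J$ by $J(a\,\cdot)$ and $\Sigma$ by $\Sigma_0$ preserves $\gamma$ and multiplies $\lambda$ by $a^2$. So assume $a=1$. Below, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $d$.

*Step 1: Remove the covariances at which the data vary quickly.* Regard the coefficients of $J$ as parameters. The set of $(J,\Sigma,p)$ with $\nabla F=0$, $H\succ0$, and $\gamma>0$ is semialgebraic. Its fibers over $(J,\Sigma)$ are discrete, hence finite. It is therefore a finite union of graphs of semialgebraic functions $p(J,\Sigma)$. Critical points with $\gamma=0$ need no argument.

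On each graph we use the following semialgebraic functions of $(J,\Sigma)$:

- the critical value $u=F(p,\Sigma)$ and the number $\gamma$;
- a choice of spectral decomposition $H=O\Lambda O^{\top}$, with $\Lambda=\operatorname{diag}(\lambda_i)$;
- the upper triangular matrix $L$ with positive diagonal and $L^{\top}HL=I$;
- the coefficients of the polynomial
$$W(z)=\gamma^2\big(F(p+Lz/\gamma,\Sigma)-u\big).\tag{8}$$

The definition of $\gamma$ gives $W\in\mathcal W$.

Fix $J$ and $K>0$. Extend these functions by zero and apply Lemma 10 of Appendix B to each of them. Outside a set of $\Sigma\in\mathcal Q$ of measure at most $C/K$, every branch defined at $\Sigma$ is defined near $\Sigma$, the functions above are $C^2$ there, and for all $B\in\mathbb S$,
$$\frac{|D_B\lambda_i|}{\lambda_i},\quad\frac{|D_B\gamma|}{\gamma},\quad|D_BO|,\quad\|D_BW\|\ \le\ CK|B| .\tag{9}$$
Here and in the rest of the proof, $D_B$ is the total derivative along the branch. The last two bounds use that $O$ and $W$ are bounded.

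Fix such a $\Sigma$ and such a branch. It suffices to prove $\gamma^2\lambda\le C'K$ with $C'=C'(n,d)$, since we may then take $K=1/(C'\epsilon^2)$.

*Step 2: Bound the variation of $H$ in its own metric.* Let $o_i$ be the columns of $O$ at the fixed $\Sigma$. Put
$$E_{ij}=\tfrac12(o_io_j^{\top}+o_jo_i^{\top}),\qquad R_{ij,rs}=E_{ij}:D_{E_{rs}}H .$$
The matrix $\Omega=O^{\top}D_BO$ is skew, and
$$\big(O^{\top}(D_BH)O\big)_{ij}=\delta_{ij}D_B\lambda_i+\Omega_{ij}(\lambda_j-\lambda_i).$$
So (9) gives
$$|R_{ij,rs}|\le CK\max(\lambda_i,\lambda_j)\le CK\lambda_i\lambda_j/\lambda .$$

Since $\nabla F(p,\Sigma)=0$ along the branch, (7) gives $D_Bu=\frac12B:H$. Hence $R_{ij,rs}=2D_{E_{rs}}D_{E_{ij}}u=R_{rs,ij}$. The preceding bound therefore also holds with $\lambda_r\lambda_s$ in place of $\lambda_i\lambda_j$. The geometric mean of the two bounds is
$$|R_{ij,rs}|\le\frac{CK}{\lambda}\sqrt{\lambda_i\lambda_j\lambda_r\lambda_s}.\tag{10}$$

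Now let $A\in\mathbb S$ with $|A|\le1$, and put
$$B=\gamma^{-2}LAL^{\top},\qquad\delta=\frac K{\gamma^2\lambda}.$$
We have $L=O\Lambda^{-1/2}U$ with $U$ orthogonal, so
$$B=\gamma^{-2}\sum_{r,s}(UAU^{\top})_{rs}\,(\lambda_r\lambda_s)^{-1/2}E_{rs}.$$
Thus (10) yields $|L^{\top}(D_BH)L|\le C\delta$.

Put $Y=L^{-1}D_BL$. Differentiating $L^{\top}HL=I$ gives $Y+Y^{\top}=-L^{\top}(D_BH)L$. As $Y$ is triangular, $|Y|\le C\delta$. Finally $|B|\le1/(\gamma^2\lambda)$, so together with (9) we obtain
$$|Y|,\quad|D_B\gamma|/\gamma,\quad\|D_BW\|\ \le\ C\delta .\tag{11}$$

*Step 3: Apply the heat equation.* Differentiate (8) in the direction $B$, using (7) and $D_Bu=\frac12B:H$. With $b=\gamma L^{-1}D_Bp$, the result is
$$D_BW=\tfrac12A:(\nabla^2W-I)+b\cdot\nabla W+Yz\cdot\nabla W+\frac{D_B\gamma}{\gamma}\big(2W-z\cdot\nabla W\big).$$
By (11) and the boundedness of $\mathcal W$,
$$\tfrac12A:(\nabla^2W-I)+b\cdot\nabla W=O(\delta).\tag{12}$$
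The terms of degree one in (12) show that the linear form $z\mapsto\frac12A:T[z]+b\cdot z$ is $O(\delta)$. Evaluate this form at $\nabla W$ and subtract it from (12). This eliminates $b$ and leaves
$$A:\big(\nabla^2W-I-T[\nabla W]\big)=O(\delta).$$
Since $A$ was arbitrary, Proposition 5 gives $\eta\le C\delta$. That is, $\gamma^2\lambda\le CK/\eta$. ∎

*Proof of Theorem 2.* The case $d=2$ is immediate, so let $d>2$. By Theorem 1, for each $a$, almost surely every local minimizer has $H\succ0$. Work on the event of Proposition 6, and let $v$ be a unit eigenvector for $\lambda$. Applying the definition of $\gamma$ to $v/\sqrt\lambda$ gives, for $3\le j\le d$,
$$\tfrac1{j!}|\partial_v^jF(p,\Sigma)|\le\gamma^{j-2}\lambda^{j/2}=\lambda(\gamma^2\lambda)^{(j-2)/2}\le\lambda(\epsilon a)^{2-d}.$$
For $j=2$ the left side is $\lambda/2$, so the final bound holds as well. Maximizing over $j$ proves (6).

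For the last statement, let $\ell(\Sigma_0,a)$ be the infimum of the number $1$ and the numbers $a^{2-d}\lambda_{\min}(\bar H(p))$, over the local minimizers with $|p|\le R$. This function is semialgebraic with values in $[0,1]$, so it has a limit as $a\to0^+$ for each $\Sigma_0$. If the limit is zero, then for each fixed $\epsilon$ the bound (6) fails for all small $a$. By Fatou's lemma along $a=1/i$, the set of such $\Sigma_0$ has probability at most $C\epsilon^2$. Let $\epsilon\to0$. ∎

### C. GESC and NESC Practical Stability

Write either algorithm as $\dot x=f_m(\omega t,x)$, and let $\bar f$ be the right side of its average system. Put $h=2\pi/\omega$. Write the solution map from time $t_0$ to time $t_0+h$ as
$$\Pi(x)=x+hX(x).$$

**Proposition 7.** *Under Assumptions 1–3, on any compact set, $X$ is arbitrarily close to $\bar f$ in $C^1$ for $m$ and $\omega$ large, uniformly in $t_0$.*

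*If $\bar f(p)=0$ and $D\bar f(p)$ is invertible, then $X$ has exactly one zero $p'$ in a fixed small ball about $p$. The solution through $p'$ is periodic and stays arbitrarily close to $p$. If all eigenvalues of $D\bar f(p)$ have real part below $-r<0$, this solution is exponentially stable with rate $r$, on a neighborhood of $p$ independent of $m$ and $\omega$.*

*Proof.* Assumption 3 implies that the distributions of $s_m$ converge weakly to the standard Gaussian, and that $\sup_m\langle e^{c|s_m|}\rangle<\infty$ for every $c$. The vector field and its $x$-derivative are continuous functions of $(x,s)$, bounded by $Ce^{C|s|}$ for $x$ in a compact set. Truncation in $s$ and uniform continuity then give $\langle f_m\rangle\to\bar f$ in $C^1$ on compact sets.

For fixed $m$, solutions move by $O(h)$ in one period, and their derivatives with respect to the initial state are $I+O(h)$. The integral forms of the differential equation and of its variational equation give $X\to\langle f_m\rangle$ in $C^1$ as $h\to0$.

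The map $x\mapsto x-D\bar f(p)^{-1}X(x)$ is then a contraction of a small fixed ball about $p$. This gives $p'$, and $p'\to p$.

For the last claim, choose a Euclidean inner product in which the symmetric part of $D\bar f(p)$ is less than $-r'I$ for some $r'>r$. The same bound holds for $DX$ on a fixed ball about $p$, where $DX$ is also uniformly bounded. Hence $\|I+hDX\|\le e^{-rh}$ on that ball for small $h$. ∎

*Proof of Theorem 3.* Statement 2), the existence of the $\pi_j$, and the local rate in 1) follow from Theorem 1 and Proposition 7, once the $p_j$ are chosen. It remains to prove the semiglobal statements.

1\) The function $F$ has finitely many critical points in each sublevel set. Choose a regular value $c\in(\max_{\mathcal V}F,\ \max_{\mathcal V}F+1)$. Let $p_1,\dots,p_q$ be the critical points in the compact set $\mathcal K=\{F\le c\}$, and choose $\beta>0$ so that $[c-\beta,c]$ contains no critical value.

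Put $G=-X/k$. This field is $C^1$-close to $\nabla F$ near $\mathcal K$. For $m$ and $\omega$ large, $\Pi$ decreases $F$ on $\{c-\beta\le F\le c\}$ and changes $F$ by less than $\beta$ elsewhere in $\mathcal K$. Thus $\Pi(\mathcal K)\subset\mathcal K$.

We next correct $F$ so that its critical points are the zeros $p_j'$ of $G$. Take fixed smooth cutoffs $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $p_j$. Set
$$V(\theta)=F(\theta)-\sum_j\chi_j(\theta)\,\nabla F(p_j')\cdot(\theta-p_j').$$
Then $V$ is $C^2$-close to $F$, and $\nabla V(p_j')=G(p_j')=0$.

On a fixed small ball about $p_j$, invertibility of $\bar H(p_j)$ gives $|\nabla V|\ge c_0|\theta-p_j'|$ with a fixed $c_0>0$. On the same ball, $|G-\nabla V|$ is at most an arbitrarily small multiple of $|\theta-p_j'|$. On the rest of $\mathcal K$, $|\nabla V|$ is bounded away from zero. Therefore $|G-\nabla V|\le\frac12|\nabla V|$ on $\mathcal K$. For small $h$, Taylor's formula gives
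$$V(\Pi(\theta))\le V(\theta)-\tfrac14hk\,|\nabla V(\theta)|^2,\qquad\theta\in\mathcal K .$$

Along every orbit of $\Pi$ in $\mathcal K$, both $\nabla V$ and the step length tend to zero. So the orbit converges to one of the $p_j'$.

The eigenvalues of $DG(p_j')$ are close to the real, nonzero eigenvalues of $\bar H(p_j)$. Hence $p_j'$ is a hyperbolic fixed point of $\Pi$, and its unstable dimension is the number of negative eigenvalues of $\bar H(p_j)$. By the stable manifold theorem [13], an orbit converging to $p_j'$ eventually lies in the local stable manifold and converges geometrically. If $p_j$ is not a local minimizer, that manifold is a null set. Its preimages in $\mathcal K$ are null as well, because $\Pi$ is a local diffeomorphism. Gronwall's inequality extends the convergence to times between the samples.

3\) Let $J$ be convex and $v\ne0$. The distribution $\partial_v^2J$ is a nonnegative measure, and it is nonzero because $J$ is coercive. Since $\varphi_\Sigma>0$, we get $\bar H\succ0$ everywhere, for every $\Sigma$. So $F$ has one critical point $p$.

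In (5), put $P=\bar\Gamma^{-1}$. Then
$$\dot P=\omega_l(\bar H-P),\qquad\dot F=-k\,\nabla F^{\top}P^{-1}\nabla F .$$
Thus $P$ stays positive definite and $F$ does not increase. For a compact set of initial states, $\bar\theta$ stays in a compact convex set. On that set $\bar H$ lies between two positive multiples of $I$, and hence so does $P$. Therefore $\bar\theta\to p$ and $P\to\bar H(p)$, uniformly over these initial states.

At some common finite time, all these average solutions are well inside the neighborhood given by Proposition 7. Up to that time, the discrete Gronwall inequality keeps the orbits of $\Pi$ arbitrarily close to them, for $m$ and $\omega$ large. So the solutions of (4) enter that neighborhood too. ∎

For polynomial maps the waveform can be fixed in advance. Let $s$ dwell at the nodes of a product Gauss–Hermite rule that is exact to degree $d+2$, for times proportional to the weights. The averages of (1) and (4) are then exactly (3) and (5), for every $J$ of degree at most $d$. Only $\omega$ needs to be large.

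### D. A Single Sinusoid

With one input, the conclusion also holds for the original gradient loop of [1], with analyticity in place of convexity.

**Proposition 8.** *Let $J:\mathbb R\to\mathbb R$ be real analytic and coercive, and let $S=a\sin\omega t$ and $M=(2/a)\sin\omega t$. For all but countably many $a>0$, the averaged gradient estimate $\langle My\rangle$ has only simple zeros.*

*Proof.* After an integration by parts, the averaged estimate is
$$g(\theta,a)=\frac1\pi\int_0^{2\pi}J'(\theta+a\sin\tau)\cos^2\tau\,d\tau .$$
This function is analytic on $\mathbb R^2$, and $g(\cdot,0)=J'\not\equiv0$. Another integration by parts gives the Euler–Poisson–Darboux equation
$$a(g_{\theta\theta}-g_{aa})=3g_a .\tag{13}$$

The set $\{g=g_\theta=0\}$ is a proper analytic subset of the plane, hence a countable union of points and analytic arcs. If it meets uncountably many lines $a=\text{const}>0$, it contains an arc $\theta=\phi(a)$. Put $x=\theta-\phi(a)$, and expand
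$$g=b(a)x^\nu+O(x^{\nu+1}),\qquad\nu\ge2,\quad b\not\equiv0 .$$
The coefficient of $x^{\nu-2}$ in (13) gives $(\phi')^2=1$, so $\phi(a)=c\pm a$. By analyticity, the expansion holds along this whole line, with $b$ analytic on $\mathbb R$. The coefficient of $x^{\nu-1}$ now gives $2ab'+3b=0$. So $b$ is a multiple of $a^{-3/2}$ for $a>0$. Since $b$ is bounded near $a=0$, it vanishes identically, a contradiction. ∎

Here $g$ is the derivative of the convolution of $J$ with the semicircle density on $[-a,a]$. That convolution is coercive, so the proof of Theorem 3, statement 1), applies unchanged with it in place of $F$.

## VII. Conclusions

The exponential convergence observed in [1] is a general property of dithering. For a fixed coercive map of at most exponential growth, almost every Gaussian covariance makes the averaged Hessian invertible at all equilibria. The GESC then converges exponentially, and the NESC has assignable local rates. For polynomial maps of degree $d$, the guaranteed curvature has the sharp order $a^{d-2}$.

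As in [1], convergence is to a periodic solution near a critical point of the smoothed map. For nonconvex maps, the NESC result is local. For nonpolynomial maps, the required number of tones may depend on the map, as the required frequency does. We have not determined whether Proposition 8 extends to ellipsoidal dithers in two or more dimensions.

## Appendix A: Practical Stability and Dither Waveforms

A statement holds *for $m$ and $\omega$ large* if there is $m^*$ such that, for each $m\ge m^*$, it holds for all $\omega$ above some $\omega^*(m)$.

A solution $x$ *converges exponentially* to $\pi$ if $|x(t)-\pi(t)|\le Ce^{-rt}$ for some $C,r>0$, which may depend on the solution. A periodic solution $\pi$ is *exponentially stable with rate $r$* if there are $C,\rho>0$ such that $|x(t_0)-\pi(t_0)|<\rho$ implies
$$|x(t)-\pi(t)|\le Ce^{-r(t-t_0)}|x(t_0)-\pi(t_0)|,\qquad t\ge t_0 .$$
In Proposition 7, $C$ and $\rho$ can be chosen independently of $m$ and $\omega$. This gives practical exponential stability of $p$ as in [1], with $m$ as an additional tuning parameter.

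The next lemma is a form of the central limit theorem for lacunary series [15].

**Lemma 9.** *The waveforms (2) satisfy Assumption 3.*

*Proof.* Write $\xi\cdot s_m=\sum_{j=1}^{nm}x_j$ with $x_j=c_j\sin(3^j\tau)$. Then $\sum c_j^2=2|\xi|^2$ and $\sum|c_j|^3\to0$. No nontrivial sum $\sum e_j3^j$ with integers $|e_j|\le2$ vanishes. Consequently
$$\Big\langle\prod_j\big(1+x_j+\tfrac12x_j^2\big)\Big\rangle=\prod_j\big(1+\tfrac14c_j^2\big)\to e^{|\xi|^2/2}.$$
The claim follows because $e^x=(1+x+\frac12x^2)e^{O(|x|^3)}$ for small $x$. ∎

## Appendix B: A Semialgebraic Lemma

We use the following standard facts [16].

- Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The number of connected components is bounded over a semialgebraic family.
- A semialgebraic function is $C^2$ off a closed null set.
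- A bounded semialgebraic function of one variable has one-sided limits.

The estimate below is of the same type as the classical bounds for logarithmic derivatives of polynomials.

**Lemma 10.** *Let $f(c,x)$ be a real semialgebraic function on a product of Euclidean spaces, and let $\mathcal Q$ be a bounded open set of values of $x$. There is $C$ such that, for all $c$ and all $K>0$,*
$$\operatorname{meas}\{x\in\mathcal Q:\ |\nabla_xf(c,x)|>K|f(c,x)|\}\le C/K .$$

*Proof.* By Fubini's theorem it suffices to treat one scalar variable $t$, absorbing the other variables into $c$. Zeros of $f$ with $f'\ne0$ are isolated and can be ignored. The set where $f$ is locally $C^1$, $f\ne0$, and $|f'|>K|f|$ is a union of boundedly many open intervals, uniformly in $c$ and $K$. We show that any bounded interval in this set has length $\ell\le C/K$.

The graph of $f$ is described by sign conditions on a fixed finite list of polynomials in $(c,t,y)$. For fixed $c$ the graph has empty interior. It therefore lies in the zero set of the product of those listed polynomials that do not vanish identically in $(t,y)$. Thus
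$$\sum_{j=0}^{D}q_j(t)f(c,t)^j=0,\tag{14}$$
where the polynomials $q_j$ are not all zero, $\deg q_j\le D$, and $D$ is independent of $c$.

The real parts of the complex roots of the nonzero $q_j$ cut the interval into boundedly many pieces. Let $\mathcal I$ be the middle third of the longest piece. Then $|\mathcal I|\ge\ell/C$, and every root is at distance at least $|\mathcal I|$ from $\mathcal I$. So each nonzero $|q_j|$ varies on $\mathcal I$ by a factor of at most $2^D$.

At each $t\in\mathcal I$, the two largest terms in (14) have absolute values within a factor $D$ of each other. Fix $t_0\in\mathcal I$. It follows that $\ln|f(c,t)|$ is within a bounded distance of one of the numbers
$$\frac1{i-j}\ln\Big|\frac{q_j(t_0)}{q_i(t_0)}\Big|,\qquad i\ne j,\quad q_i,q_j\not\equiv0 .$$
Hence the image of $\mathcal I$ under $\ln|f|$ has measure at most $C$. Since $|f'/f|>K$ on $\mathcal I$, this image is an interval of length at least $K|\mathcal I|$. Therefore $\ell\le C/K$. ∎
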